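# Which Privacy Definitions Have Free Filters? A Characterization of Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy filter lets an analyst choose each query's privacy parameters after seeing earlier answers. Under Rényi Differential Privacy (RDP) this adaptivity is free: the filter can accept every sequence of queries that would have met the budget had it been fixed in advance. The same rule is known to fail for $(\epsilon,\delta)$-DP and Gaussian DP. This leaves open whether some other definition shares this property of RDP.

We classify the definitions that do. For two neighboring datasets, a definition closed under post-processing and limits has a free filter **if and only if it is a bound on the Rényi curve**. For any finite set of datasets, the nondegenerate definitions with free filters are exactly the conjunctions of a pure, event-by-event constraint and bounds on multivariate Rényi divergences. No other nondegenerate definition has a most permissive valid filter.

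It follows that pure DP is the only $f$-DP guarantee with a free filter. We also classify free odometers, and show that repeatedly enlarging a budget to cover its filter's failures converges to Rényi privacy. When queries must be symmetric, exactly one more family of constraints appears: Rényi divergences of complex order.

## 1 Introduction

Analysts who use Differential Privacy (DP) often want to change the noise level, the batch size or the stopping time in response to what they have seen. The privacy filters and odometers of Rogers et al. (2016) support this. Feldman & Zrnic (2021) and Lécuyer (2021) showed that under RDP a filter loses nothing to adaptivity.

However, RDP is a lossy description of a mechanism's privacy, and one would like the same theorem for sharper definitions. Every definition suggests a *natural filter*: compose the queries as though they had been fixed in advance, and continue while the result satisfies the definition. Call the definition *free* if this filter is valid. Regehr et al. (2026) and Tran et al. (2026) found budgets that are not free. They also determined how the queries must be restricted for all budgets to become free.

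In this paper we leave the queries unrestricted and determine which budgets are free. We treat a privacy definition as a set of mechanisms, without assuming that it comes from a divergence, has a numerical parameter, or obeys a composition formula. Theorem 1 shows that freeness of this one set forces it to be described by Rényi divergences and pure constraints. The proof takes any other definition and finds a two-round analyst who breaks its natural filter.

We then draw consequences for $f$-DP (§3.6), odometers (§4), information-theoretic leakage measures (§5.1), and the repair of invalid filters (§5.2). Section 5.3 treats symmetric queries.

## 2 Privacy Background

### 2.1 Privacy Definitions

**Mechanisms.** Fix datasets $1,\dots,n$, with $n\ge2$. The usual model of filters, with two neighboring worlds, is $n=2$. Larger $n$ covers definitions that do not reduce to pairs of datasets.

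A mechanism $M=(P_1,\dots,P_n)$ is a tuple of laws on a standard Borel space. Their densities with respect to a dominating measure form the *likelihood vector* $p(y)\in\mathbb R_+^n$. A *test function* is a continuous, convex, positively homogeneous $\varphi:\mathbb R_+^n\to\mathbb R$. We write $\varphi(M)=\int\varphi(p)$. A linear $\varphi$ takes the same value on every mechanism.

We use two classical facts (Blackwell, 1953; Torgersen, 1991).

1. $M$ is a post-processing of $M'$ if and only if $\varphi(M)\le\varphi(M')$ for all test functions.
2. Up to mutual post-processing, $M$ is determined by its *standard measure*, the law of $p/\|p\|_1$ under $\frac1n\sum_iP_i$. Standard measures form a convex set that is compact under weak convergence.

Limits of mechanisms refer to this topology. A convex combination of mechanisms tosses a public coin to decide which one to run. The product $M\otimes M'$ runs both independently.

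**Definitions.** A *privacy definition* is a nonempty set $B$ of mechanisms that is closed under post-processing and limits.

A mechanism *respects* a closed convex cone $C\subseteq\mathbb R^n_+$ if $(P_i(S))_i\in C$ for every event $S$. Equivalently, $p\in C$ almost everywhere. Pure DP is the case where $C$ is cut out by inequalities $p_i\le e^\epsilon p_j$.

Let $C(B)$ be the smallest closed convex cone respected by all members of $B$. We call $B$ *nondegenerate* if $\mathbf 1=(1,\dots,1)$ is interior to $C(B)$. It suffices that one member of $B$ has linearly independent laws. Indeed, a linear form that is nonnegative on $C(B)$ and zero at $\mathbf 1$ vanishes at $p$ almost everywhere. For $n=2$, the only degenerate definition is perfect privacy.

### 2.2 Rényi Divergences

We use the multivariate Rényi divergences of Mu et al. (2021) and Farooq et al. (2024). Let $\alpha\in\mathbb R^n$ have sum one and not be a basis vector. Suppose that $\alpha\ge0$ or that $\alpha$ has exactly one positive entry. With $p^\alpha=\prod_ip_i^{\alpha_i}$, set

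$$R_\alpha(M)=\frac{1}{\max_i\alpha_i-1}\log\int p^\alpha .$$

For an index $j$ and weights $\beta_i\ge0$, not all zero, set

$$R_{j,\beta}(M)=\sum_{i\ne j}\beta_i\,\mathrm{KL}(P_j\|P_i).$$

Let $\mathcal R$ be the family of all these divergences. They add under products. For $n=2$ they are, up to scaling, the usual $D_\alpha(P_1\|P_2)$ and $D_\alpha(P_2\|P_1)$ with $\frac12\le\alpha<\infty$.

Each $R\in\mathcal R$ is a strictly increasing function of $\int\rho_R(p)$. Its *generator* $\rho_R$ is $-p^\alpha$, $p^\alpha$ or $\sum_i\beta_ip_j\log(p_j/p_i)$ in the three respective cases. Generators are convex and homogeneous, and we extend them lower semicontinuously to the boundary of $\mathbb R^n_+$. They are then increasing limits of test functions, so every bound $R(M)\le\epsilon$ is a convex privacy definition.

## 3 Privacy Filters

### 3.1 The Privacy Filter Setup

A filter is a deterministic rule that decides from the queries so far whether to answer the newest one.

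> **Algorithm 1.** Interaction on dataset $i$, for a finite number $k$ of rounds.
>
> For $t=1,\dots,k$:
> 1. The analyst chooses a mechanism $M_t$, measurably in $v_1,\dots,v_{t-1}$.
> 2. If the filter returns PASS on $(M_1,\dots,M_t)$, replace $M_t$ by the constant mechanism.
> 3. The analyst receives $v_t\sim M_t(i)$.
>
> Output the view $(v_1,\dots,v_k)$.

The analyst's own coins count as data-independent queries. The view is itself a mechanism, and a filter is *valid* for $B$ if every view lies in $B$. The *natural filter* answers exactly when $M_1\otimes\dots\otimes M_t\in B$, and $B$ is *free* if this filter is valid. A valid filter is *optimal* if it answers in full every sequence that some valid filter answers in full.

**Theorem 1 (Classification of Free Filters).** *For a nondegenerate privacy definition $B$, the following are equivalent.*

- *(a) $B$ is free.*
- *(b) $B$ has an optimal filter.*
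- *(c) The natural filter is valid against two-round analysts whose first query has at most three outputs.*
- *(d) There are a closed convex cone $C$ and budgets $\epsilon(R)\in[0,\infty]$ such that*

$$B=\{M:\ M\text{ respects }C,\ \ R(M)\le\epsilon(R)\text{ for all }R\in\mathcal R\}.$$

*Proof of (a)⇔(b) and (a)⇒(c).* An analyst may submit a fixed sequence. So a valid filter can only answer in full sequences whose product lies in $B$. The natural filter answers all of these, and hence (a) implies (b).

Conversely, fix a sequence with product in $B$. The filter that answers only its $t$-th term at round $t$ is valid, since each view is a post-processing of the product. An optimal filter must therefore answer every such sequence. Any view of the natural filter can then be obtained from the optimal filter, by submitting the constant mechanism in place of each refused query. This gives (a). Finally, (c) is a special case of (a). ∎

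We prove (d)⇒(a) in §3.2. The main implication, (c)⇒(d), occupies §3.3–3.5.

### 3.2 Rényi Differential Privacy Analysis

This direction is the argument of Feldman & Zrnic (2021) and Lécuyer (2021), carried over to $n$ datasets.

*Proof of (d)⇒(a).* We check each constraint separately. Let $p_t$ be the likelihood vector of $M_t$ given the past. The view has likelihood vector $p=\prod_tp_t(v_t)$, with the product taken coordinatewise.

For a finite bound on $R_\alpha$, put $h_t=\int p_t^\alpha\in(0,\infty)$. This depends only on $v_1,\dots,v_{t-1}$. Integrating from the last round to the first gives

$$\int\frac{p^\alpha}{h_1\cdots h_k}=1.\tag{1}$$

The filter bounds $h_1\cdots h_k$ on every path, from above if $\max\alpha_i>1$ and from below otherwise. By (1), $\int p^\alpha$ obeys the same bound.

For $R_{j,\beta}$, the chain rule says that the divergence of the view is the expectation of $\sum_tR_{j,\beta}(M_t)$ under dataset $j$. The filter bounds this sum on every path.

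For the cone, note that almost surely each $p_t(v_t)$, once normalized, lies in the support of the standard measure of $M_t$. Since $M_1\otimes\dots\otimes M_k$ respects the closed cone $C$, any coordinatewise product of such support points lies in $C$. Hence $p\in C$. ∎

### 3.3 The Geometry of a Definition

Condition (c) implies that $B$ is convex, because the first query may be a coin. Through §3.5, let $B$ be convex and nondegenerate, and write $C=C(B)$. Define

$$\Phi=\{\text{test functions }\varphi\ge0:\ \varphi(\mathbf 1)=0,\ \ \varphi(M)\le1\text{ for all }M\in B\}.$$

**Lemma 1 (Duality).** *A mechanism $M$ lies in $B$ if and only if $\varphi(M)\le1$ for all $\varphi\in\Phi$. The family $\Phi$ is relatively compact for locally uniform convergence on $\operatorname{int}C$.*

*Proof.* Let $M\notin B$. For each $M'\in B$, Blackwell's theorem gives a test function with $\varphi(M')<\varphi(M)$. By compactness of $B$, finitely many such functions $\varphi_j$ suffice. The compact convex set $\{(\varphi_j(M')-\varphi_j(M))_j:M'\in B\}$ then misses the nonnegative orthant. Separating the two gives a nonnegative combination $\varphi$ with $\sup_B\varphi<\varphi(M)$. Subtracting a linear function that supports $\varphi$ at $\mathbf 1$, and rescaling, gives $\varphi\in\Phi$ with $\varphi(M)>1$.

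For $\varphi\in\Phi$, $M\in B$ and an event $S$, Jensen's inequality gives $\varphi((P_i(S))_i)\le1$. Every point of $\operatorname{int}C$ is a finite nonnegative combination of such vectors, so $\Phi$ is pointwise bounded there. A pointwise bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9). ∎

**Logarithmic coordinates.** Let $X=\{x\in\mathbb R^n:\sum_ix_i=0\}$, and write $\langle g,\sigma\rangle=\int g\,d\sigma$. A mechanism with bounded likelihood ratios is equivalent to one of the form $P_i=e^{x_i}m$. Here $m$ is a compactly supported positive measure on $X$ with

$$\langle e^{x_i},m\rangle=1\qquad(i=1,\dots,n).$$

We call such an $m$ a mechanism too. Its mass is at most one, by the AM–GM inequality. The constant mechanism is $\delta_0$, products are convolutions, and $\varphi(m)=\langle\varphi\circ\exp,m\rangle$.

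Let $T_z$ be translation by $z$. If the analyst asks $q=\sum_jq_j\delta_{z_j}$, and then asks $m_j$ after output $j$, the view is $\sum_jq_jT_{z_j}m_j$.

**The gauge.** Put $\Omega=\{x\in X:e^x\in\operatorname{int}C\}$. This is an open connected set containing $0$. Let $\mathcal G$ be the closure of $\{\varphi\circ\exp:\varphi\in\Phi\}$ under locally uniform convergence on $\Omega$. It is compact and convex, and its members are nonnegative and vanish at $0$. For a signed measure $\sigma$ with compact support in $\Omega$, define

$$N(\sigma)=\max_{g\in\mathcal G}\langle g,\sigma\rangle .$$

The function $N$ is sublinear. On measures supported in a compact $K\subset\Omega$, it is Lipschitz for the total variation norm $\|\cdot\|$, with constant $\Lambda_K=\max_{\mathcal G}\max_Kg$. By Lemma 1, a mechanism $m$ supported in $\Omega$ lies in $B$ exactly when $N(m)\le1$.

Apart from convexity, we use only the following consequence of (c).

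> **(F)** If $q=\sum_{j=0}^2q_j\delta_{z_j}$ and $m_0,m_1,m_2$ are mechanisms, and each $q*m_j$ is supported in $\Omega$ with $N(q*m_j)<1$, then $\sum_jq_jT_{z_j}m_j\in B$.

The next lemma says that a branch that overspends matters only in proportion to its weight.

**Lemma 2 (Overspending).** *Assume (F). Let $q$ and the $q*m_j$ be supported in a compact $K\subset\Omega$. Suppose that $N(q)\le\frac12$ and $N(q*m_j)\le1+e_j$, with $0<e_j\le\frac12$. Then*

$$N\Big(\sum_jq_jT_{z_j}m_j\Big)\le1+4\Lambda_K\sum_jq_je_j .$$

*Proof.* Put $m_j'=(1-2e_j)m_j+2e_j\delta_0$. Then

$$N(q*m_j')\le(1-2e_j)(1+e_j)+e_j=1-2e_j^2<1 .$$

By (F), the view built from the $m_j'$ has $N\le1$. Since $\|m_j-m_j'\|\le4e_j$, the claim follows. ∎

**Smooth mechanisms.** We identify smooth functions with the measures that have them as Lebesgue densities. For a nonempty open $U\subseteq X$, let

$$W_U=\{w\in C_c^\infty(U):\ \langle e^{x_i},w\rangle=0\text{ for all }i\}.$$

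The functions $e^{x_i}$ are linearly independent on $U$, so they have a dual family $d_i\in C_c^\infty(U)$. The map $\Pi_U\sigma=\sigma-\sum_i\langle e^{x_i},\sigma\rangle d_i$ sets these $n$ moments to zero.

The distributions on $U$ that annihilate $W_U$ are the linear combinations of the $e^{x_i}$. A linear function that is nonnegative near $\mathbf 1$ and zero at $\mathbf 1$ vanishes identically. Therefore, if $0\in U\subseteq\Omega$,

$$g\in\mathcal G\text{ annihilates }W_U\quad\Longrightarrow\quad g=0\text{ on }U.\tag{2}$$

Now let $U\ni0$ have compact closure in $\Omega$. Call a mechanism *$U$-smooth* if it has a $C^\infty$ density that is positive on $U$ and vanishes, with all its derivatives, outside $U$.

We construct two such mechanisms. A smooth radial bump $s$ around $0$ can be normalized to be a mechanism, since its $n$ moments agree by symmetry. If its support is small, then $s$ is supported in $U$ and $N(s)<\frac12$. Let $\omega$ be a rapidly convergent sum of nonnegative bumps in $C_c^\infty(U)$ that is positive throughout $U$. For small $\nu>0$,

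$$m_{\rm in}=s+\nu\,\Pi_{\{s>0\}}\omega$$

is $U$-smooth and has $N(m_{\rm in})<1$.

Next suppose that $m'\notin B$ is supported in $U$. Take the support of $s$ small enough that $m'*s$ is also supported in $U$. Since $m'$ is a post-processing of $m'*s$, the latter is outside $B$. So for small $\nu'>0$,

$$m_{\rm out}=(1-\nu')\,m'*s+\nu'm_{\rm in}\tag{3}$$

is $U$-smooth and has $N(m_{\rm out})>1$.

### 3.4 A Two-Round Attack

The idea is to find a boundary point $m$ of $B$ where moving a distance $c$ in a tangent direction $w$ overspends by only $O(c^2)$. The analyst makes this move after just one of the first query's outputs. The view then moves in the translated direction $T_zw$. Unless that direction is also tangent, the analyst gains order $c$ at a cost of order $c^2$. Freeness thus forces the tangent hyperplane to be translation invariant, and its normal must be an exponential or a limit of exponentials.

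**Lemma 3 (Invariant Tangents).** *Assume (F). Let $m_{\rm in},m_{\rm out}$ be $U$-smooth with $N(m_{\rm in})<1<N(m_{\rm out})$, and let $\tau>0$. There is $g\in\mathcal G$ with $\langle g,m_{\rm out}\rangle\ge1-\tau$ such that, for all $w\in W_U$ and $z\in X$,*

$$\langle g,w\rangle=0\quad\Longrightarrow\quad\langle g,\partial_zw\rangle=\langle g,\partial_z^2w\rangle=0 .\tag{4}$$

*Proof.* Fix a compact neighborhood $K\subset\Omega$ of $\overline U$. Decrease $\tau$ so that $N(m_{\rm in})<1-\tau$.

**Step 1: touch the boundary with an ellipsoid.** Choose $w_1,w_2,\ldots\in W_U$ whose span is dense in $W_U$ for the $C^2$ norm. Rescale them so that

$$\sum_l\|w_l\|_{C^l}<\infty,\qquad\sum_l|w_l|\le\tfrac12\min(m_{\rm in},m_{\rm out}),\qquad\Lambda_K\sum_l\|w_l\|\le\tau .$$

For $\theta\in\ell^2$ put $A\theta=\sum_l\theta_lw_l$. The image of the unit ball under $A$ is compact in $L^1$. Let $m_t=(1-t)m_{\rm in}+tm_{\rm out}$. The function

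$$t\mapsto\max_{\|\theta\|_2\le1}N(m_t+A\theta)$$

is continuous, below one at $t=0$, and above one at $t=1$. Choose $t$ where it equals one, and a maximizer $\theta^*$. Then $m=m_t+A\theta^*$ is $U$-smooth and $N(m)=1$.

Choose $g\in\mathcal G$ with $\langle g,m\rangle=1$. We have $\langle g,m_t\rangle\ge1-\tau>\langle g,m_{\rm in}\rangle$, and so $\langle g,m_{\rm out}\rangle\ge1-\tau$.

By (2), the vector $(\langle g,w_l\rangle)_l$ is nonzero. Since $\theta^*$ maximizes $\langle g,A\theta\rangle$ over the unit ball, it is the unit vector in that direction.

Fix a finite combination $w=A\theta$ with $\langle g,w\rangle=0$. Then $\theta\perp\theta^*$, so $\theta^*+c\theta$ is within $O(c^2)$ of the unit ball. Consequently

$$N(m+cw)\le1+O(c^2)\qquad(c\to0).\tag{5}$$

**Step 2: choose the queries.** Fix $z\ne0$ and a small $h>0$. We will send another parameter $\eta$ to zero with $h$ fixed. Constants in $O(\cdot)$ depend on neither $h$ nor $\eta$, while those in $O_h(\cdot)$ may depend on $h$.

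Let $a=1/(2\cosh(h\|z\|_\infty))$. The two-output mechanism with likelihood vectors $ae^{hz}$ and $\mathbf 1-ae^{hz}$ has the form

$$r=a\delta_{hz}+b\delta_{z'},\qquad a,b=\tfrac12+O(h),\quad z'=O(h).$$

Put $\Delta=r*m-m$. This function is smooth and its $n$ moments vanish. All derivatives of $m$ vanish outside $U$, so Taylor's theorem gives $\int_{X\setminus U}|\Delta|=O(h^6)$.

Choose a cutoff $\chi\in C_c^\infty(U)$, depending on $h$, with $\|\Delta-\chi\Delta\|=O(h^6)$. The moments of $\chi\Delta$ are then $O(h^6)$. Thus $v=\Pi_U(\chi\Delta)$ satisfies

$$v\in W_U,\qquad\|\Delta-v\|=O(h^6).\tag{6}$$

The first query is $q=(1-\eta)\delta_0+\eta r$. With $c=\pm h^3$, the second query is:

| First output | Weight | Second query |
|---|---|---|
| $0$ | $1-\eta$ | $m-\eta v$ |
| $hz$ | $\eta a$ | $m+cw$ |
| $z'$ | $\eta b$ | $m$ |

For small $h$, and then small $\eta$, these are mechanisms, since $m$ is bounded below on the supports of $v$ and $w$. All the measures below are supported in $K$, and $N(q)\le\frac12$.

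**Step 3: compare the branches with the view.** With errors measured in total variation,

$$\begin{aligned}q*(m-\eta v)&=m+\eta(\Delta-v)+O_h(\eta^2),\\ q*(m+cw)&=m+cw+O(\eta),\\ q*m&=m+O(\eta).\end{aligned}$$

By (5) and (6), the three branches overspend by at most $O(\eta h^6)+O_h(\eta^2)$, $O(h^6+\eta)$ and $O(\eta)$. The last two have weight $O(\eta)$. Lemma 2 therefore bounds the view $V$ by

$$N(V)\le1+O(\eta h^6)+O_h(\eta^2).$$

On the other hand, summing the translated branches gives exactly

$$V=m+\eta(\Delta-v)+\eta^2v+\eta ac\,T_{hz}w .$$

Hence

$$N(V)\ge\langle g,V\rangle\ge1+\eta ac\,\langle g,T_{hz}w\rangle-O(\eta h^6)-O_h(\eta^2).$$

Compare the two bounds, divide by $\eta$, and let $\eta\to0$. Both signs of $c=\pm h^3$ are allowed, so $\langle g,T_{hz}w\rangle=O(h^3)$. Since

$$T_{hz}w=w-h\,\partial_zw+\tfrac12h^2\,\partial_z^2w+O(h^3),$$

this proves (4) for finite combinations of the $w_l$. Those annihilated by $g$ are $C^2$-dense in the kernel of $g$ in $W_U$, so (4) holds in general. ∎

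### 3.5 Recovering the Rényi Curve

We need one more operation. For $0<\gamma<1$, let $M_\gamma$ have likelihood vector $(1-\gamma)p+\gamma\bar p\mathbf 1$, where $\bar p=\frac1n\sum_ip_i$. This is a post-processing of $M$ that tends to $M$ as $\gamma\to0$. If $M$ respects $C$, then $M_\gamma$ has compact support in $\Omega$.

For convex, homogeneous, lower semicontinuous $\varphi\ge0$ with $\varphi(\mathbf 1)=0$, convexity and Fatou's lemma give

$$\varphi(M_\gamma)\le(1-\gamma)\varphi(M),\qquad\lim_{\gamma\to0}\varphi(M_\gamma)=\varphi(M).\tag{7}$$

**Proposition 1 (Rényi Separation).** *Let $B$ be convex and nondegenerate, and assume (F). Let $m$ be a limit of mechanisms $m^k\notin B$ supported in a common compact subset of $\Omega$. Then some $R\in\mathcal R$ satisfies $R(m)\ge\sup_BR$.*

*Proof.* **Step 1: pass to all of $\Omega$.** Exhaust $\Omega$ by increasing open sets $U_k$ with compact closure in $\Omega$, each containing $0$ and the common compact set. Apply (3) to $m^k$ in $U_k$, with $\nu'\le1/k$ and with bumps $s_k$ whose supports shrink to $0$. Lemma 3 with $\tau=1/k$ gives $g_k\in\mathcal G$ that satisfies (4) on $U_k$ and has

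$$\langle g_k,m^k*s_k\rangle\ge1-2/k .$$

Along a subsequence $g_k\to g\in\mathcal G$, and $\langle g,m\rangle\ge1$.

By (4), the functionals $w\mapsto\langle g_k,\partial_zw\rangle$ and $w\mapsto\langle g_k,\partial^2_zw\rangle$ are scalar multiples of $\langle g_k,\cdot\rangle$ on $W_{U_k}$. By (2), some $w_0\in W_\Omega$ has $\langle g,w_0\rangle\ne0$. Evaluating at $w_0$ shows that the scalars converge. Thus, for all $w\in W_\Omega$,

$$\langle g,\partial_zw\rangle=-\lambda(z)\langle g,w\rangle,\qquad\langle g,\partial_z^2w\rangle=\kappa(z)\langle g,w\rangle,\tag{8}$$

where $\lambda$ is a linear form on $X$. The second identity is needed only in §5.3.

**Step 2: solve for $g$.** The first identity says that the distribution $\partial_zg-\lambda(z)g$ is a linear combination of the $e^{x_i}$. Put $\xi_i(x)=x_i-\lambda(x)$. Then, for some constant linear forms $c_i$ on $X$,

$$d(e^{-\lambda}g)=\sum_ie^{\xi_i}c_i .$$

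Applying $d$ again gives $\sum_ie^{\xi_i}\,\xi_i\wedge c_i=0$. The $\xi_i$ are distinct, so each term vanishes. Hence $c_i$ is a multiple of $\xi_i$ whenever $\xi_i\ne0$.

We can now integrate on the connected set $\Omega$. Up to a linear combination of the $e^{x_i}$, the function $g$ is a multiple of $e^\lambda$ if no $\xi_i$ is zero, and is $e^{x_j}c_j(x)$ if $\xi_j=0$.

Write $\lambda(x)=\alpha\cdot x$ with $\sum_i\alpha_i=1$, and write $g=\varphi\circ\exp$ with $\varphi$ homogeneous. Up to a linear function, the two cases are

$$\varphi(p)=a_0\,p^\alpha\quad(\alpha\text{ not a basis vector}),\qquad\text{or}\qquad\varphi(p)=\sum_{i\ne j}\beta_i\,p_j\log\frac{p_j}{p_i}.$$

By (2), $\varphi$ is not linear, so $a_0\neq0$ or $\beta\ne0$ respectively.

**Step 3: use convexity.** The function $\varphi$ is convex on $\operatorname{int}C$. In the second case, differentiating twice in $p_i$ gives $\beta_i\ge0$. In the first case, the second derivative in the direction $(p_iu_i)_i$ is

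$$a_0\,p^\alpha\Big[(\alpha\cdot u)^2-\sum_i\alpha_iu_i^2\Big]\ge0 .$$

If $a_0<0$, taking $u$ to be a basis vector gives $\alpha_i\in[0,1]$. If $a_0>0$, then $\alpha$ cannot have two positive entries: a nonzero $u$ supported on them with $\alpha\cdot u=0$ would violate the inequality.

In every case, $\varphi$ is a positive multiple of a generator $\rho_R$ plus a linear function. Extend it to $\mathbb R^n_+$ by this formula. The extension is convex and has a local minimum of zero at $\mathbf 1$, so it is nonnegative.

For $M\in B$, the mechanism $M_\gamma$ lies in $B$ and is supported in $\Omega$, so $\varphi(M_\gamma)\le1$. By (7), $\varphi(M)\le1\le\varphi(m)$. Hence $R(M)\le R(m)$. ∎

Define the *Rényi hull* of $B$ by

$$H(B)=\{M:\ M\text{ respects }C(B),\ \ R(M)\le\textstyle\sup_BR\text{ for all }R\in\mathcal R\}.$$

*Proof of (c)⇒(d).* We show that convexity and (F) imply $B=H(B)$. Clearly $B\subseteq H(B)$. Let $M\notin B$ respect $C$. Since $B$ is closed, $M_\gamma\notin B$ for some $\gamma>0$. Proposition 1, applied to the constant sequence $M_\gamma$, gives $R$ with $\sup_BR\le R(M_\gamma)<\infty$. The function $\varphi$ in its proof has $\varphi(M_\gamma)\ge1$, so (7) gives $\varphi(M)>\varphi(M_\gamma)$. Thus $R(M)>\sup_BR$, and $M\notin H(B)$. This completes the proof of Theorem 1. ∎

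For $n=2$, respecting a cone means bounding $D_\infty$ in each direction, and perfect privacy corresponds to zero budgets. We obtain the following.

**Corollary 1 (Characterization of RDP).** *A privacy definition for two datasets is free if and only if there are functions $\epsilon_1,\epsilon_2:[\frac12,\infty]\to[0,\infty]$ such that it consists of the pairs with*

$$D_\alpha(P_1\|P_2)\le\epsilon_1(\alpha)\quad\text{and}\quad D_\alpha(P_2\|P_1)\le\epsilon_2(\alpha)\qquad\text{for all }\alpha .$$

The quantifier matters. Corollary 1 of Lécuyer (2021) asserts the validity of a filter that continues while *some* order is within budget. The order selected in its proof depends on the view, and the statement fails in general.

To see this, take $1<\alpha<\alpha'$ and a mechanism $M$, unchanged by swapping the datasets, with $D_\alpha(M)<\infty=D_{\alpha'}(M)$. Take a randomized response $M'$ with $D_\alpha(M')>D_\alpha(M)$. Set the budgets at these two orders to $D_\alpha(M)$ and $D_{\alpha'}(M')$. Either mechanism is accepted, but choosing between them by a fair coin exceeds both budgets. The single-order filter of that paper is unaffected.

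### 3.6 $(\epsilon,\delta)$-DP and $f$-DP Implications

An $f$-DP guarantee is the set of post-processings of one pair $E=(P_1,P_2)$ (Dong et al., 2022). Write $L=\log(p_1/p_2)\in[-\infty,\infty]$ for the privacy loss.

**Corollary 2 (Free $f$-DP Guarantees).** *The set $B$ of post-processings of $E$ is free if and only if the loss of $E$ takes at most two values, in which case $B$ is a pure constraint. Thus the only free guarantees with a symmetric trade-off function are $\epsilon$-DP, for $0\le\epsilon\le\infty$.*

*Proof.* Perfect privacy is free. Suppose next that $E$ has two outputs, with independent likelihood vectors $u,u'$. Any likelihood vector in their cone is $s(y)u+s'(y)u'$ with $s,s'\ge0$. Integrating shows that $s$ and $s'$ are probability densities. So $B$ consists of all mechanisms that respect this cone, and it is free.

Otherwise, let $\ell_-<\ell_+$ be the essential bounds of $L$ under $P_1+P_2$. The interval $(\ell_-,\ell_+)$ has positive mass. Let $t$ be a median of that mass. Let $m$ be the post-processing that reports whether $L>t$, breaking ties with a fair coin. Both its likelihood vectors are interior to $C(B)$.

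The mechanism $m$ attains $\sup_S\,(P_1(S)-e^tP_2(S))$. Moving any small amount of $P_1$-probability to its upper output therefore takes it outside $B$. If $B$ were free, Proposition 1 would give $R(m)\ge R(E)$ for some $R$.

However, for $n=2$ every generator is strictly convex, where finite, on the segment $p_1+p_2=1$. Also $L$ is not constant given the upper output. Jensen's inequality then gives $R(m)<R(E)$, a contradiction. ∎

In particular, there is no optimal filter for $(\epsilon,\delta)$-DP with any $\epsilon\ge0$ and $0<\delta<1$, or for $\mu$-Gaussian DP with any $\mu>0$.

## 4 Privacy Odometers

### 4.1 The Privacy Odometer Setup

Let $n=2$. A *privacy measure* is a lower semicontinuous map $D$ from mechanisms to $[0,\infty]$ that does not increase under post-processing and vanishes on the constant mechanism. Its natural odometer reads $D(M_1\otimes\dots\otimes M_t)$ after $t$ rounds.

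We use the truncation guarantee of Lécuyer (2021, Corollary 2). The odometer is *free* if, for every $c\ge0$, the view stopped just before the reading would exceed $c$ has $D\le c$. This notion differs from the high-probability running bound of Rogers et al. (2016).

### 4.2 Rényi Differential Privacy Analysis

Here $R$ ranges over $D_\alpha$ in both directions, for $\alpha\in[\frac12,\infty]$.

**Theorem 2 (Classification of Free Odometers).** *A privacy measure $D$ has a free odometer if and only if*

$$D(M)=\sup_RG_R(R(M))$$

*for some nondecreasing, lower semicontinuous functions $G_R:[0,\infty]\to[0,\infty]$ with $G_R(0)=0$.*

*Proof.* The views truncated at $c$ are exactly the views of the natural filter for $B_c=\{D\le c\}$. So the odometer is free if and only if every $B_c$ is free. If $D$ has the stated form, each $B_c$ is given by Rényi bounds and is free.

Conversely, suppose every $B_c$ is free. Set

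$$G_R(r)=\sup\{c\ge0:\ \textstyle\sup_{B_c}R<r\},\qquad\sup\emptyset=0 .$$

This function is nondecreasing, lower semicontinuous and zero at zero. If $c\ge D(M)$, then $R(M)\le\sup_{B_c}R$, which shows that $G_R(R(M))\le D(M)$. If $c<D(M)$, Corollary 1 gives $R$ with $R(M)>\sup_{B_c}R$, and so $G_R(R(M))\ge c$. ∎

## 5 Applications

### 5.1 Leakage Measures

Many leakage measures are increasing functions of a single integral $\psi(M)=\int\psi(p)$. Examples include all $f$-divergences, mutual information under a fixed prior, and maximal leakage.

**Corollary 3 (Free Leakage Measures).** *Let $\psi:\mathbb R^n_+\to[0,\infty]$ be convex, homogeneous and lower semicontinuous. Suppose it is finite on positive vectors and $\psi(\mathbf 1)=0$. If $B=\{M:\psi(M)\le c\}$ is free for a single $c$ with $0<c<\sup_M\psi(M)$, then $\psi$ is a positive multiple of a Rényi generator plus a linear function.*

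*Proof.* Any mechanism with bounded likelihood ratios lies in $B$ if it is run with small enough probability. So $B$ is nondegenerate and $\Omega=X$. By (7), some such mechanism is outside $B$.

For any large ball $U$, construct $m_{\rm in}$ and $m_{\rm out}$ as in §3.3. Let $m$ be the last point in $B$ on the segment between them. By Proposition 1, $m$ maximizes some $R$ over $B$.

If $w\in W_U$ is annihilated by $\psi\circ\exp$, then $m\pm tw\in B$ for small $t$. Hence $\rho_R\circ\exp$ also annihilates $w$. It follows that $\rho_R$ is a multiple of $\psi$ plus a linear function on $\exp U$. The multiple is positive, since both functions are convex and $\rho_R$ is not linear there. The analytic expressions obtained for different balls agree, and both sides extend to the boundary in the same way. ∎

So total variation, mutual information and maximal leakage have no free filter at any nontrivial budget.

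### 5.2 Repairing an Invalid Filter

When a natural filter fails, one can enlarge the budget to what the filter actually guarantees. The enlarged budget has its own natural filter, which may fail in turn. We determine where this process ends.

For a family $\mathcal A$ of mechanisms, let

$$[\mathcal A]=\{M:\ \varphi(M)\le\textstyle\sup_{\mathcal A}\varphi\text{ for all test functions }\varphi\}.$$

By the separation argument in Lemma 1, this is the smallest convex privacy definition containing $\mathcal A$. Put $B_0=B$, and let $B_{k+1}=[\text{views of the natural filter of }B_k]$.

**Theorem 3 (Convergence to the Rényi Hull).** *For nondegenerate $B$, the hull $H(B)$ is the smallest free definition containing $B$, and $[\bigcup_kB_k]=H(B)$.*

*Proof.* The hull is free by Theorem 1. Any free $B'\supseteq B$ satisfies $B'=H(B')\supseteq H(B)$. This proves the first claim. By induction, the $B_k$ increase and stay inside $H(B)$. It therefore suffices to prove (F) for $B_\infty=[\bigcup_kB_k]$, since then $B_\infty=H(B_\infty)\supseteq H(B)$.

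Let $C,\Omega,\Phi,N$ refer to $B_\infty$. We claim that a mechanism $m$ supported in $\Omega$ with $N(m)<1$ lies in some $B_k$. This gives (F): the three products $q*m_j$ lie in a common $B_k$, so the view lies in $B_{k+1}$.

Suppose the claim fails. Lemma 1 gives test functions $\varphi_k\ge0$, vanishing at $\mathbf 1$, with $\sup_{B_k}\varphi_k\le1<\varphi_k(m)$. The cone $C$ is the closure of $\bigcup_kC(B_k)$, because distance to that closure is a test function that vanishes on every $B_k$.

As in Lemma 1, the $\varphi_k$ are pointwise bounded on $\operatorname{int}C$, and a subsequence converges there locally uniformly. Its limit $\varphi$ has $\varphi(m)\ge1$, and $\varphi(M_\gamma)\le1$ for every $M\in\bigcup_kB_k$.

Let $\varphi'$ be the maximum of zero and finitely many linear functions supporting $\varphi$, chosen so that $\varphi'(m)>N(m)$. For $M\in\bigcup_kB_k$ we have $\varphi'(M)=\lim_\gamma\varphi'(M_\gamma)\le1$. Hence $\varphi'\in\Phi$, contradicting the definition of $N$. ∎

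**Gaussian DP.** Starting from $\mu$-Gaussian DP, the limit is $D_\alpha\le\alpha\mu^2/2$ in both directions, for all $\alpha\ge\frac12$. This is zero-concentrated DP (Bun & Steinke, 2016), with its inequalities extended down to order $\frac12$.

**Approximate DP.** Starting from $(\epsilon,\delta)$-DP with $\epsilon>0$ and $0<\delta<1$, only orders below one constrain the limit. For randomized response with parameter $\ell$,

$$J_\alpha(\ell):=1-\int p_1^\alpha p_2^{1-\alpha}=\frac{(1-e^{-\alpha\ell})(1-e^{-(1-\alpha)\ell})}{1+e^{-\ell}} .$$

Let $\ell\ge\epsilon$ and $\pi_\ell=\epsilon(1-e^{-\epsilon/2})/(2\ell)$. Concavity of $1-e^{-x}$ gives $\pi_\ell J_\alpha(\ell)\le J_\alpha(\epsilon)$ for all $\alpha\in[\frac12,1)$. So every free definition containing $(\epsilon,\delta)$-DP permits running $\ell$-randomized response with probability $\pi_\ell$. For small $\epsilon$ this is about $\epsilon^2/(4\ell)$, however small $\delta$ is.

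### 5.3 Symmetric Queries and Complex Orders

Let $n=2$. A mechanism is *symmetric* if swapping the datasets gives an equivalent mechanism. Randomized response and the Gaussian and Laplace mechanisms are symmetric. For a mechanism with $|L|\le\epsilon$, and for $0<\theta\le\pi/(2\epsilon)$, define

$$I_\theta(M)=-\log\int\sqrt{p_1p_2}\,\cos(\theta L).$$

For symmetric $M$ the integral equals $\int p_1^\alpha p_2^{1-\alpha}$ at the complex order $\alpha=\frac12+\mathrm i\theta$. Thus $I_\theta$ adds under products of symmetric mechanisms, as long as the total loss stays within $\epsilon$.

**Theorem 4 (Free Filters for Symmetric Queries).** *Let $B$ be a convex, swap-invariant definition with $\epsilon=\sup_BD_\infty\in(0,\infty]$. If its natural filter is valid for symmetric queries, then there are budgets $b(\alpha),b'(\theta)\in[0,\infty]$ such that a symmetric $M$ lies in $B$ exactly when*

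$$D_\infty(M)\le\epsilon,\qquad D_\alpha(M)\le b(\alpha)\ \ \big(\alpha\ge\tfrac12\big),\qquad I_\theta(M)\le b'(\theta)\ \ \big(0<\theta\le\tfrac{\pi}{2\epsilon}\big).\tag{9}$$

*The last family is empty if $\epsilon=\infty$. Conversely, any constraints (9), imposed in both directions, give a convex privacy definition whose natural filter is valid for symmetric queries.*

*Proof.* Use $L$ as the coordinate on $X$. Symmetric mechanisms are then even measures, and $\Omega=(-\epsilon,\epsilon)$. Differentiating twice shows that, for smooth $g$, the function $\sqrt{p_1p_2}\,g(L)$ is convex exactly when

$$g''-g/4\ge0.\tag{10}$$

**Sufficiency.** The function $-\cos(\theta L)$ satisfies (10) on $[-\epsilon,\epsilon]$, so (9) is a convex privacy definition. The real orders and $D_\infty$ are handled by §3.2. For $\alpha=\frac12+\mathrm i\theta$, the numbers $h_t$ in (1) are real by symmetry. If $b'(\theta)$ is finite, their product is at least $e^{-b'(\theta)}>0$. Identity (1) still holds, and its real part is

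$$\int\frac{\sqrt{p_1p_2}\,\cos(\theta L)}{h_1\cdots h_k}=1 .$$

The view has $|L|\le\epsilon$, so the integrand is nonnegative. Hence the view has $I_\theta\le b'(\theta)$.

**Necessity.** Property (F) holds for even $q$ and $m_j$, and so does Lemma 2. Let $M\notin B$ be symmetric with $D_\infty(M)\le\epsilon$, and choose $\gamma$ with $M_\gamma\notin B$.

Run Lemma 3 and Step 1 of Proposition 1 on $M_\gamma$, with the following choices.

- The sets $U_k$ are symmetric intervals.
- The functions $m_{\rm in}$, $m_{\rm out}$ and $v$ are averaged with their reflections.
- The $w_l$ span a dense subspace of the even part of $W_U$.
- The maximizer $g$ is averaged with its reflection. It stays in $\mathcal G$, and it still attains $N(m)$.

The mechanism $r$ in Lemma 3 is randomized response, so every query in the attack is even. We obtain the second identity in (8) for even $w$. For odd $w$, both of its sides vanish.

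This gives an even $g\in\mathcal G$ with $\langle g,M_\gamma\rangle\ge1$, for which $g''-\kappa g$ is a multiple of $\cosh(L/2)$ for some real $\kappa$. Multiples of $\cosh(L/2)$ correspond to linear functions of $p$. Up to such a term, $g$ is a nonzero multiple of one of

$$\cosh(\lambda L)\ \ (\lambda\ge0,\ \lambda\ne\tfrac12),\qquad L\sinh(L/2),\qquad\cos(\theta L)\ \ (\theta>0).$$

Condition (10) fixes the sign of the multiple. In the third case it also forces $\theta\epsilon\le\pi/2$.

On symmetric mechanisms with $D_\infty\le\epsilon$, the corresponding $\varphi$ is therefore a strictly increasing function of $D_{1/2+\lambda}$, of $D_1$, or of $I_\theta$. As before, (7) gives $\varphi(M)>1\ge\sup_B\varphi$. So $M$ violates (9) when each budget is the supremum over the symmetric members of $B$. ∎

The complex orders are needed. Take $b'$ strictly between zero and the value of $I_\theta$ on $\epsilon$-randomized response. Suppose that the constraints $D_\infty\le\epsilon$ and $I_\theta\le b'$ agreed, on symmetric mechanisms, with a definition given by real orders. Repeat the proof of Corollary 3 with even perturbations, on a large interval with closure in $(-\epsilon,\epsilon)$. It expresses $\cosh(\lambda L)$ with $\lambda\neq\frac12$, or $L\sinh(L/2)$, as a linear combination of $\cos(\theta L)$ and $\cosh(L/2)$. This is impossible.

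## 6 Related Work

Rogers et al. (2016) introduced filters and odometers and showed that pure DP is free. The corresponding result for RDP (Mironov, 2017) is due to Feldman & Zrnic (2021) and Lécuyer (2021). Theorem 1 is its converse. The Gaussian DP filter (Smith & Thakurta, 2022; Koskela et al., 2023) and the filter of Whitehouse et al. (2023) are consistent with our results. Both refuse some sequences whose exact non-adaptive composition meets the budget.

The closest works are Regehr et al. (2026) and Tran et al. (2026). Under mild conditions, they show that a family of queries is free for all budgets exactly when its compositions are totally ordered. They also give counterexamples for particular budgets. Regehr et al. further describe any filter's privacy by a Bellman equation, and bound the failure of the natural $(\epsilon,\delta)$ filter. These results do not identify the free budgets, which is what we do here.

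Viewing a definition as a set of mechanisms follows Kifer & Lin (2010), and our cone constraints resemble the row cones in their later work. Mu et al. (2021) and Farooq et al. (2024) derive Rényi divergences from the comparison of large independent samples. Mu et al. also show that additive divergences satisfying data processing are, on bounded experiments, mixtures of Rényi divergences. Our hypothesis concerns one fixed budget and two rounds, so large tensor powers are not available. The ellipsoid in Lemma 3 is a standard device, in the spirit of the smooth variational principle of Borwein & Preiss (1987).

Taylor et al. (2026) study filters that randomize or inspect realized outputs. Such filters are outside the class in Theorem 1(b).

## 7 Conclusion

For two neighboring datasets, free adaptivity characterizes bounds on the Rényi curve. For any finite set of datasets, it characterizes multivariate Rényi bounds together with pure constraints, among nondegenerate definitions. Under every other such definition, a valid filter must refuse some sequence of queries that would have been safe if fixed in advance.

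Our attack shows that a violation exists, but does not estimate its size. It also uses arbitrary queries, or arbitrary symmetric ones. Classifying the free budgets for narrower families, such as the subsampled Gaussian mechanisms of DP deep learning, remains open.
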